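\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[linesnumbered,algoruled,lined]{algorithm2e}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\name}{\texttt{perTucker}\xspace}
\newcommand{\tY}{\bm{\mathcal Y}}
\newcommand{\tC}{\bm{\mathcal C}}
\newcommand{\tR}{\bm{\mathcal R}}
\newcommand{\mA}{\bm A}
\newcommand{\mE}{\bm E}
\newcommand{\mI}{\bm I}
\newcommand{\mM}{\bm M}
\newcommand{\mP}{\bm P}
\newcommand{\mQ}{\bm Q}
\newcommand{\mS}{\bm S}
\newcommand{\mU}{\bm U}
\newcommand{\mV}{\bm V}
\newcommand{\mW}{\bm W}
\newcommand{\mX}{\bm X}
\newcommand{\mZ}{\bm Z}
\newcommand{\setK}{\mathcal K}
\newcommand{\step}{\mathcal T}
\newcommand{\norm}[1]{\lVert#1\rVert_F}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
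\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\grad}{grad}

\title{\bf Convergence of Personalized Tucker Decomposition: A Short Proof from One Trace Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Hu, Shi, Al Kontar and Yan for personalized Tucker decomposition (\name). Each update of their algorithm solves an eigenvalue problem. We compare its solution directly with the previous iterate, even when that iterate violates the current orthogonality constraint. The resulting trace inequality covers all updates, and summing it gives the $O(1/T)$ global rate and the $O(1/\sqrt T)$ local rate. The proof has explicit constants and works for every positive proximal parameter and every initialization. As a separate consequence, the {\L}ojasiewicz inequality improves the local rate to $o(1/T)$.
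\end{abstract}

\noindent{\it Keywords:} Tucker decomposition, Personalization, Block coordinate descent, Convergence rate

\section{Introduction}\label{sec:intro}

Tucker decomposition summarizes a tensor by a small core and one subspace per mode \citep{tucker1966}. When data come from several sources, some of this structure is shared and some belongs to a single source. The \name model of \citet{hu2023} separates the two by fitting global and local subspaces that are orthogonal in prescribed modes. Their main theorem concerns a proximal block coordinate algorithm for this model. Within $T$ sweeps, the smallest squared change of the global subspaces is $O(1/T)$, and that of the local subspaces is $O(1/\sqrt T)$.

The obstacle to proving this is a moving constraint. A proximal step is normally analyzed by comparing the new iterate with the old one. Here, once a global subspace has moved, the old local subspace may be infeasible. \citet{hu2023} therefore build a feasible substitute by projection and re-orthonormalization. They must then show that the substitute exists, that it is near the old iterate, and that it has nearly the same loss. Their argument needs a lower bound on the proximal parameter.

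We show that no substitute is needed. The local update takes leading eigenvectors of a matrix into which the constraint has already been absorbed. For that matrix it is optimal among \emph{all} subspaces of the right dimension, including the old one. Expanding this comparison gives a single inequality that (i) treats global, constrained local and unconstrained local updates alike, and (ii) holds however far the constraint has moved. The theorem follows by summation.

Sec.~\ref{sec:lit} describes earlier work and what we take from it. Sec.~\ref{sec:model} recalls the algorithm and states the results, and Sec.~\ref{sec:conclusion} lists the questions left open. The whole proof of the convergence theorem is in Appendices~\ref{app:decouple}--\ref{app:main}.

\section{Literature Review}\label{sec:lit}

For a single tensor, the standard Tucker algorithm is higher-order orthogonal iteration \citep{delathauwer2000}. \citet{xu2018} proved convergence under a nondegeneracy condition, and \citet{li2026} recently gave an analysis for real and complex tensors. These works rely on the trace maximization property of leading eigenvectors \citep{fan1949}, as we do. Their feasible sets stay fixed during the iteration.

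For descent methods in general, the gradient inequality of \citet{lojasiewicz1965} turns sufficient decrease into convergence of the iterates. See \citet{absil2005} for analytic costs, \citet{attouch2010} for proximal alternating schemes, and \citet{huye2019} for orthogonal tensor approximation. We use this known argument only for the supplementary Proposition~\ref{prop:sharp}.

For heterogeneous data, \citet{shi2024} introduced personalized PCA, whose algorithm restores orthogonality between global and local components by a correction step. \citet{borsoi2025} studied uniqueness and algorithms for a personalized coupled tensor model.

The closest work is \citet{hu2023}, whose proof of their Theorem~5 is the only one known to us. All numbering refers to the arXiv version. We keep several of their ideas: a second orthogonal mode cancels the residual terms, the global step bounds the violation of the local constraint, and the estimates are summed with the Cauchy--Schwarz inequality. They also observe, when deriving the local update (Lemma~F.1), that its constraint can be dropped after the matrix is projected. Our contribution is to evaluate that relaxed problem at the infeasible old iterate. This removes their a priori step bound (Lemma~G.2), their feasible substitute and its perturbation analysis (Lemma~G.3), and their estimate of the resulting change in loss (through Lemmas~J.1 and~J.2). We assume none of their results.

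\section{Model Development}\label{sec:model}

Sec.~\ref{sec:prelim} fixes notation, and Sec.~\ref{sec:formulation} recalls the model. Sec.~\ref{sec:algorithm} gives the algorithm and two lemmas about its updates. Sec.~\ref{sec:convergence} contains the convergence results. Proofs are in the Appendix.

\subsection{Preliminary}\label{sec:prelim}

\paragraph{Notation} We write $\times_k$ for the mode-$k$ product, $\times_{q\ne k}$ for the product over all $q\in\{1,\dots,K\}\setminus\{k\}$, and $\tY_{(k)}$ for the mode-$k$ unfolding. For matrices, $\ip{\mA}{\mM}=\Tr(\mA^\top\mM)$.

\paragraph{Projectors} All projectors are orthogonal, so multiplying by one does not increase the Frobenius norm. A \emph{leading projector} of rank $r$ of a symmetric matrix $\mM$ projects onto the span of orthonormal eigenvectors for its $r$ largest eigenvalues. The leading projectors are exactly the maximizers of $\ip{\mM}{\mZ}$ over all rank-$r$ projectors $\mZ$ \citep{fan1949}. The reason is that, in an eigenbasis of $\mM$, the diagonal entries of $\mZ$ lie in $[0,1]$ and sum to $r$.

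\subsection{Motivation \& formulation}\label{sec:formulation}

Source $n\in\{1,\dots,N\}$ holds a tensor $\tY_n\in\mathbb R^{I_1\times\dots\times I_K\times s_n}$ with $\norm{\tY_n}\le B$. The last mode indexes samples and is not compressed. The \name problem is
\begin{equation}\label{eq:model}
\min\ \sum_{n=1}^N\norm{\tY_n-\tC_{G,n}\times_1\mU_{G,1}\cdots\times_K\mU_{G,K}-\tC_{L,n}\times_1\mV_{n,1}\cdots\times_K\mV_{n,K}}^2 .
\end{equation}
The global factors $\mU_{G,k}\in\mathbb R^{I_k\times g_k}$ and local factors $\mV_{n,k}\in\mathbb R^{I_k\times l_{n,k}}$ have orthonormal columns. Their projectors are
\[
\mP_k=\mU_{G,k}\mU_{G,k}^\top,\qquad \mQ_{n,k}=\mV_{n,k}\mV_{n,k}^\top,
\]
and we write $\mP=(\mP_k)_k$ and $\mQ_n=(\mQ_{n,k})_k$. A set $\setK$ of orthogonal modes is prescribed, with $g_k+l_{n,k}\le I_k$ for $k\in\setK$. A point is \emph{feasible} if $\mP_k\mQ_{n,k}=0$ for all $n$ and all $k\in\setK$.

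We measure progress by the energy that a tuple of projectors $\mZ=(\mZ_1,\dots,\mZ_K)$ captures. Let
\[
f_n(\mZ)=\norm{\tY_n\times_1\mZ_1\cdots\times_K\mZ_K}^2,\qquad
\mA_{n,k}(\mZ)=\mM\mM^\top,\quad \mM=(\tY_n\times_{q\ne k}\mZ_q)_{(k)} .
\]
The matrix $\mA_{n,k}(\mZ)$ does not depend on $\mZ_k$. Since $f_n(\mZ)=\norm{\mZ_k\mM}^2$ and $\norm{\mM}\le B$,
\begin{equation}\label{eq:energy}
f_n(\mZ)=\ip{\mA_{n,k}(\mZ)}{\mZ_k}\in[0,B^2],\qquad \norm{\mA_{n,k}(\mZ)}\le B^2 .
\end{equation}

\subsection{Personalized Tucker algorithm}\label{sec:algorithm}

Fix a proximal parameter $\rho>0$. All factor updates have the same form. For a positive semidefinite matrix $\mA$ and projectors $\mX$ and $\mE$, write $\mX^+\in\step(\mA,\mX,\mE)$ if $\mX^+$ is a leading projector of
\[
(\mI-\mE)(\mA+2\rho\mX)(\mI-\mE)
\]
with the same rank as $\mX$ and with $\mE\mX^+=0$. The last condition is the orthogonality constraint in the local subproblem of \citet{hu2023}. It holds automatically for eigenvectors with positive eigenvalues, so it only settles ties at the eigenvalue zero. The bound $g_k+l_{n,k}\le I_k$ leaves room to satisfy it. All other ties may be broken arbitrarily.

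Algorithm~\ref{alg} is Algorithm~2 of \citet{hu2023} in this notation. Variables without a time index take their most recent values, and the residuals are
\begin{align*}
\tR_{G,n}&=\tY_n-\tC_{L,n}\times_1\mV_{n,1}\cdots\times_K\mV_{n,K},\\
\tR_{L,n}&=\tY_n-\tC_{G,n}\times_1\mU_{G,1}\cdots\times_K\mU_{G,K}.
\end{align*}
When a projector is updated, the corresponding eigenvectors become the new factor matrix. The initial point may be infeasible, but every iterate with $t\ge1$ is feasible.

\begin{algorithm}[ht]
\small
\caption{The \name algorithm of \citet{hu2023}}\label{alg}
Start from any cores and any factors with orthonormal columns\;
\For{sweeps $t=0,1,2,\dots$}{
 \For{$k=1,\dots,K$}{
  Set $\mW_{G,n}=(\tR_{G,n}\times_{q\ne k}\mU_{G,q}^\top)_{(k)}$ for all $n$\;
  Choose $\mP_{k,t+1}\in\step\big(\sum_n\mW_{G,n}\mW_{G,n}^\top,\ \mP_{k,t},\ 0\big)$\;
  Set $\mE=\mP_{k,t+1}$ if $k\in\setK$, and $\mE=0$ otherwise\;
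  \For{$n=1,\dots,N$}{
   Set $\tC_{G,n}=\tY_n\times_1\mU_{G,1}^\top\cdots\times_K\mU_{G,K}^\top$\;
   Set $\mW_{L,n}=(\tR_{L,n}\times_{q\ne k}\mV_{n,q}^\top)_{(k)}$\;
   Choose $\mQ_{n,k,t+1}\in\step\big(\mW_{L,n}\mW_{L,n}^\top,\ \mQ_{n,k,t},\ \mE\big)$\;
   Set $\tC_{L,n}=\tY_n\times_1\mV_{n,1}^\top\cdots\times_K\mV_{n,K}^\top$\;
  }
 }
}
\end{algorithm}

The first lemma is the cancellation noticed by \citet{hu2023}. With two orthogonal modes, the cores have no effect on the factor updates.

\begin{lemma}\label{lem:decouple}
Let $|\setK|\ge2$. In a sweep that starts at a feasible point, the mode-$k$ updates use
\[
\mW_{G,n}\mW_{G,n}^\top=\mA_{n,k}(\mP),\qquad \mW_{L,n}\mW_{L,n}^\top=\mA_{n,k}(\mQ_n),
\]
where $\mP$ and $\mQ_n$ take their most recent values.
\end{lemma}

The second lemma is the trace inequality. The old projector $\mX$ need not satisfy the constraint $\mE\mX=0$, and the violation need not be small.

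\begin{lemma}\label{lem:step}
If $\mX^+\in\step(\mA,\mX,\mE)$, then
\begin{equation}\label{eq:step}
\rho\norm{\mX^+-\mX}^2\le\ip{\mA}{\mX^+-\mX}+2\norm{\mA}\norm{\mE\mX}+4\rho\norm{\mE\mX}^2 .
\end{equation}
\end{lemma}

\subsection{Convergence analysis of Algorithm~\ref{alg}}\label{sec:convergence}

Denote the squared changes of the global and local subspaces in sweep $t$ by
\[
a_t=\sum_{k=1}^K\norm{\mP_{k,t+1}-\mP_{k,t}}^2,\qquad
b_t=\sum_{n=1}^N\sum_{k=1}^K\norm{\mQ_{n,k,t+1}-\mQ_{n,k,t}}^2 .
\]
These are the measures of stationarity used by \citet{hu2023}. Accordingly, we call a feasible point \emph{stationary} if a sweep started there can leave every projector unchanged. Appendix~\ref{app:stationary} relates this notion to first-order conditions.

\begin{theorem}\label{thm:main}
Let $|\setK|\ge2$ and $\norm{\tY_n}\le B$ for all $n$. Take any $\rho>0$ and put $\beta=NB^2/\rho$. For every initialization and every $T\ge1$, Algorithm~\ref{alg} satisfies
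\begin{align}
\min_{1\le t\le T}a_t&\le\frac1T\sum_{t=1}^Ta_t\le\frac{\beta}{T},\label{eq:global}\\
\min_{1\le t\le T}b_t&\le\frac1T\sum_{t=1}^Tb_t\le\frac{(4N+1)\beta}{T}+2\sqrt{\frac{K\beta^3}{T}}.\label{eq:local}
\end{align}
Moreover, a subsequence of the iterates $(\mP_t,\mQ_{1,t},\dots,\mQ_{N,t})$ converges to a stationary point.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~5 of \citet{hu2023}, which takes $\rho$ of order $B^2$, and adds to it in two ways. First, the condition $\rho\ge8NB^2$ used in their proof is unnecessary. Second, the constants are explicit and do not depend on the dimensions, the ranks or the initialization.

The square root in \eqref{eq:local} comes only from bounding the length $\sum_t\sqrt{a_t}$ of the global path by the Cauchy--Schwarz inequality. That length is in fact finite, which gives the following supplement. It is not used in the proof of Theorem~\ref{thm:main}.

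\begin{proposition}\label{prop:sharp}
Under the assumptions of Theorem~\ref{thm:main}, $\sum_t\sqrt{a_t}<\infty$ and $\sum_tb_t<\infty$. Consequently the global projectors converge, every accumulation point of the iterates is stationary, and
\[
\min_{1\le t\le T}a_t=o(1/T^2),\qquad \min_{1\le t\le T}b_t=o(1/T).
\]
\end{proposition}

These faster rates hold for each fixed run. Unlike \eqref{eq:global} and \eqref{eq:local}, they come with no explicit constants.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for \name follows from comparing each eigenvector update with the previous iterate, whether or not that iterate is still feasible. The comparison costs two error terms, both controlled by the global step, and it needs no restriction on $\rho>0$.

We leave two questions open. One is the case $|\setK|=1$, where Lemma~\ref{lem:decouple} can fail although \citet{hu2023} report convergence in simulations. The other is whether the local projectors always have a single limit. Neither their estimates nor ours decide this.

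\appendix

\section{Proof of Lemma~\ref{lem:decouple}}\label{app:decouple}

\begin{proof}
Pick $m\in\setK\setminus\{k\}$. When mode $k$ is processed, the factors of mode $m$ have either all been updated in this sweep or all been left untouched. In both cases $\mU_{G,m}^\top\mV_{n,m}=0$. The mode-$m$ product in $\mW_{G,n}$ therefore annihilates the term subtracted in $\tR_{G,n}$, so $\mW_{G,n}=(\tY_n\times_{q\ne k}\mU_{G,q}^\top)_{(k)}$. Applying the isometries $\mU_{G,q}$ in the modes $q\ne k$ preserves inner products between the rows of this unfolding. Hence $\mW_{G,n}\mW_{G,n}^\top=\mA_{n,k}(\mP)$. Exchanging the global and local factors gives the other identity.
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
Put $\mS=\mA+2\rho\mX$ and $\mS'=(\mI-\mE)\mS(\mI-\mE)$. Since $\mE\mX^+=0$ and $\mX^+$ is a leading projector of $\mS'$,
\[
\ip{\mS}{\mX^+}=\ip{\mS'}{\mX^+}\ge\ip{\mS'}{\mX}
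=\ip{\mS}{\mX}-2\ip{\mS}{\mE\mX}+\ip{\mE\mS\mE}{\mX}.
\]
The last term is nonnegative because $\mE\mS\mE$ and $\mX$ are positive semidefinite. Dropping it and substituting for $\mS$ gives
\[
2\rho\ip{\mX}{\mX-\mX^+}\le\ip{\mA}{\mX^+-\mX}+2\ip{\mA}{\mE\mX}+4\rho\ip{\mX}{\mE\mX}.
\]
The left side equals $\rho\norm{\mX^+-\mX}^2$, because projectors of equal rank have equal norm. On the right, $\ip{\mA}{\mE\mX}\le\norm{\mA}\norm{\mE\mX}$ and $\ip{\mX}{\mE\mX}=\norm{\mE\mX}^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $G_t=\sum_nf_n(\mP_t)$ and $L_t=\sum_nf_n(\mQ_{n,t})$. Both lie in $[0,NB^2]=[0,\rho\beta]$. We add up \eqref{eq:step} over the updates of a sweep $t\ge1$. By Lemma~\ref{lem:decouple} and \eqref{eq:energy}, the term $\ip{\mA}{\mX^+-\mX}$ is the change in $\sum_nf_n(\mP)$ for a global update, and the change in $f_n(\mQ_n)$ for a local update. These terms therefore telescope.

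The global updates have $\mE=0$, so
\begin{equation}\label{eq:ascent}
\rho a_t\le G_{t+1}-G_t .
\end{equation}
Thus $\sum_{t=1}^Ta_t\le\beta$, which is \eqref{eq:global}.

A local update has $\norm{\mA}\le B^2$. It has either $\mE=0$ or, by feasibility of iterate $t$,
\[
\mE\mX=\mP_{k,t+1}\mQ_{n,k,t}=(\mP_{k,t+1}-\mP_{k,t})\mQ_{n,k,t}.
\]
In both cases $\norm{\mE\mX}\le\norm{\mP_{k,t+1}-\mP_{k,t}}$. The sum of these bounds over $k$ is at most $\sqrt{Ka_t}$, so
\[
\rho b_t\le L_{t+1}-L_t+2NB^2\sqrt{Ka_t}+4\rho Na_t .
\]
Divide by $\rho$ and sum over $t$ to obtain
\begin{equation}\label{eq:length}
\sum_{t=1}^Tb_t\le(4N+1)\beta+2\beta\sqrt K\,\sum_{t=1}^T\sqrt{a_t}.
\end{equation}
The Cauchy--Schwarz inequality gives $\sum_{t=1}^T\sqrt{a_t}\le\sqrt{T\beta}$, and \eqref{eq:local} follows.

Finally, the averages of $a_t+b_t$ tend to zero. By compactness there is a subsequence along which $a_t+b_t\to0$ and the iterates converge. All intermediate points of these sweeps have the same feasible limit. The maps $\mA_{n,k}$ are continuous, and the relation $\mX^+\in\step(\mA,\mX,\mE)$ passes to limits because leading projectors are maximizers over a fixed set. Each update can therefore leave the limit unchanged, so the limit is stationary.
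\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

We use the gradient inequality of \citet{lojasiewicz1965}: if $h$ is real analytic near $\bm x_0\in\mathbb R^d$, there are $c>0$ and $\theta\in(0,1)$ such that $|h(\bm x)-h(\bm x_0)|^\theta\le c\|\nabla h(\bm x)\|$ for all $\bm x$ near $\bm x_0$. The deduction of finite length follows \citet{absil2005}.

\begin{proof}
Consider $F=\sum_nf_n$ on the compact analytic manifold of tuples $\mP$ of projectors of ranks $g_1,\dots,g_K$. Put $\mA_k=\sum_n\mA_{n,k}$, and let $[\cdot,\cdot]$ denote the commutator. By \eqref{eq:energy}, block $k$ of $\grad F$ is the tangential part of $\mA_k$, namely $\mP_k\mA_k(\mI-\mP_k)+(\mI-\mP_k)\mA_k\mP_k$. Its norm is $\norm{[\mA_k(\mP),\mP_k]}$.

Let $\mP'$ be the global tuple just after the mode-$k$ update of sweep $t\ge1$. The eigenprojector $\mP'_k$ commutes with $\mA_k(\mP')+2\rho\mP_{k,t}$, so
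\[
\norm{[\mA_k(\mP'),\mP'_k]}=2\rho\norm{[\mP'_k-\mP_{k,t},\mP'_k]}\le4\rho\sqrt{a_t}.
\]
The polynomial map $\mP\mapsto[\mA_k(\mP),\mP_k]$ is Lipschitz on bounded sets, and $\mP'$ is within distance $\sqrt{a_t}$ of $\mP_t$. Hence $\norm{\grad F(\mP_t)}\le C\sqrt{a_t}$ with $C$ independent of $t$.

By \eqref{eq:ascent}, $G_t=F(\mP_t)$ increases to a limit $G_\infty$. Put $\delta_t=G_\infty-G_t$. Cover the compact level set $\{F=G_\infty\}$ by finitely many analytic charts in which the gradient inequality holds, and let $\theta$ be the largest exponent. For large $t$, the point $\mP_t$ lies in one of these charts and $\delta_t\le1$. Thus $\delta_t^\theta\le C'\sqrt{a_t}$ for a constant $C'>0$. If $\delta_t>0$, concavity and \eqref{eq:ascent} give
\[
\delta_t^{1-\theta}-\delta_{t+1}^{1-\theta}\ge(1-\theta)\delta_t^{-\theta}\rho a_t\ge\frac{(1-\theta)\rho}{C'}\sqrt{a_t}.
\]
If $\delta_t=0$, then $a_s=0$ for all $s\ge t$. In either case $\sum_t\sqrt{a_t}<\infty$. So $\mP_t$ converges, and \eqref{eq:length} gives $\sum_tb_t<\infty$.

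Now $a_t+b_t\to0$ along the whole sequence, and the last paragraph of Appendix~\ref{app:main} applies to every accumulation point. For the rates, any summable sequence $x_t\ge0$ satisfies $\frac T2\min_{1\le t\le T}x_t\le\sum_{t>T/2}x_t\to0$. Apply this to $\sqrt{a_t}$ and to $b_t$.
\end{proof}

\section{Discussion of Stationarity in Sec.~\ref{sec:convergence}}\label{app:stationary}

At a stationary point, $\mP_k$ commutes with $\sum_n\mA_{n,k}(\mP)$, and $\mQ_{n,k}$ commutes with $(\mI-\mE)\mA_{n,k}(\mQ_n)(\mI-\mE)$, where $\mE$ is as in Algorithm~\ref{alg}. Thus $\mP$ is a critical point of the pooled Tucker objective $\sum_nf_n$. Likewise, each $\mQ_n$ is a critical point of $f_n$ under the orthogonality constraints, with $\mP$ held fixed.

The theorem cannot be strengthened to criticality of \eqref{eq:model} in all variables jointly. Take $N=K=2$, $\setK=\{1,2\}$, $I_1=I_2=2$, all ranks and sample sizes equal to one, and
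\[
\tY_1=2\bm e_1\bm e_1^\top,\qquad \tY_2=(\bm e_1+\bm e_2)\bm e_2^\top .
\]
At $\mU_{G,k}=\bm e_1$ and $\mV_{n,k}=\bm e_2$, the matrices $\sum_n\mA_{n,k}(\mP)$ are $\operatorname{diag}(4,0)$ and $\operatorname{diag}(4,1)$, and orthogonality determines the local subspaces. So the projectors never move, whatever $\rho>0$ is. Rotating all mode-1 factors through an angle $\phi$ preserves feasibility. With optimal cores, the loss along this curve is $6-4\cos^2\phi-(\cos\phi-\sin\phi)^2$, whose derivative at $\phi=0$ is $2$.

\end{document}
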